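# The Price of a Common Inclusion Probability in Sparse Bayesian Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-and-slab networks are meant to learn a function and find its relevant inputs at once. The variational method of Bai, Song and Cheng gives all edges the same prior inclusion probability, and its guarantee charges $\log p$ to every active edge, where $p$ is the number of inputs. We determine how far this guarantee can be improved. For $\alpha$-smooth functions of $d$ unknown inputs, ReLU networks with such a prior have worst-case squared Hellinger risk at least of order

$$n^{-2\alpha/(2\alpha+d)}+(\log p/n)^{4\alpha/(4\alpha+d)},$$

whereas the second term of the minimax rate is $\log p/n$. The bound holds for variational and exact posteriors, even when the depth, the width (up to $p^{1/4}$) and both hyperparameters are chosen from the data. A network of polynomial depth attains the second term up to a constant and the first up to a logarithm. At logarithmic depth the exponent of $\log p/n$ falls to $2\alpha/(2\alpha+d)$. We also construct signals, polynomially stronger than the minimax rate, on which the variational posterior selects no variable. A separate inclusion probability for the input layer removes the polynomial loss.

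## 1 Introduction

Many regression problems have a great number of covariates, of which only a few affect the response. An estimator must then find the $d$ relevant inputs among $p$ and learn a function of them. The costs of these two tasks add: for $\alpha$-smooth functions, the minimax squared error is of order $n^{-2\alpha/(2\alpha+d)}+\log p/n$ (Yang and Tokdar, 2015).

A sparse Bayesian neural network uses one mechanism for both tasks. Bai, Song and Cheng (2020), henceforth BSC, switch on every edge independently with probability $\lambda$ and approximate the posterior by variational inference. Their rate balances the approximation error of a network with $s$ edges against a term containing $s\log p/n$. In this bound the two costs multiply.

We ask whether a sharper analysis, a richer variational family, another architecture or an empirical Bayes choice of $\lambda$ can turn the product into a sum. None of them can. If $\lambda$ is small enough to keep irrelevant inputs out of the first layer, every hidden edge costs about $\log p$ as well. If it is larger, the irrelevant inputs drown the relevant ones. Depth recovers part of the loss, because a deep network can store many bits in one weight. Every layer needs an edge, however, and this limits the gain.

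**Related work.** Contraction rates for sparse network priors were proved by Polson and Ročková (2018) and Sun et al. (2022), and for variational posteriors by Chérief-Abdellatif (2020) and BSC. Near-minimax rates have since been obtained for other network priors (e.g. Agapiou et al., 2026; Nguyen et al., 2026). We know of no earlier lower bound that identifies how $\log p$ enters the rate of a spike-and-slab network. Luo (2026) relates the detection threshold of a variable to prior odds in an idealized regression model. The difficulty of dense priors with irrelevant features is in the spirit of Ng (2004).

Several of our tools are known. Castillo (2008) derived posterior lower bounds from small prior mass, and Ray and Szabó (2022) transferred exponential bounds to variational posteriors. We use the VC bounds of Bartlett et al. (2019) and Siegel's (2023) averaging over translates. Our network construction adapts bit extraction (Bartlett et al., 1998; Yarotsky, 2018; Lu et al., 2021; Siegel, 2023) to bounded weights and few edges. Our oracle inequality sums fractional powers of prior masses, following Zhang (2006) and Walker et al. (2007).

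**Detailed contributions.** The main result is a lower bound that survives data-driven tuning (Theorem 4.1). It applies in particular to empirical Bayes, which BSC proposed for future study. Theorem 4.2 matches the bound using their formula for $\lambda$, so the exponent $4\alpha/(4\alpha+d)$ is exact. Theorem 5.1 gives the consequence for variable selection, and Theorem 6.1 shows that the common inclusion probability is the cause.

For $\log p=n^\kappa$ with $0<\kappa<1$, the best worst-case risk is $n^{-\gamma}$ up to logarithms, with $\gamma$ as follows.

| Method | Exponent $\gamma$ | $\alpha=d=1,\ \kappa=1/3$ |
|---|---|---|
| Common $\lambda$, polylogarithmic depth | $(1-\kappa)\frac{2\alpha}{2\alpha+d}$ | $4/9$ |
| Common $\lambda$, best depth | $\min\{\frac{2\alpha}{2\alpha+d},\,(1-\kappa)\frac{4\alpha}{4\alpha+d}\}$ | $8/15$ |
| Two inclusion probabilities (minimax) | $\min\{\frac{2\alpha}{2\alpha+d},\,1-\kappa\}$ | $2/3$ |

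## 2 Preliminaries

**Nonparametric regression.** We observe $n$ independent pairs

$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mathcal U([-1,1]^p),\quad \xi_i\sim\mathcal N(0,1),$$

with $\xi_i$ independent of $X_i$. Fix $\alpha>0$ and $d\ge1$, and put $r=\lceil\alpha\rceil-1$. Let $\mathcal H$ consist of the functions on $[-1,1]^d$ whose derivatives of orders $0,\dots,r$ are bounded by one, and whose derivatives of order $r$ are $(\alpha-r)$-Hölder with constant one. The target class is

$$\mathcal F=\{x\mapsto g(x_S):\ g\in\mathcal H,\ S\subset\{1,\dots,p\},\ |S|=d\}.$$

As in BSC, the loss is the squared Hellinger distance

$$h^2(f,f_0)=\mathbb E_X\big[1-e^{-(f(X)-f_0(X))^2/8}\big].$$

Inner products and $\|\cdot\|_2$ for functions refer to the law of $X$. If $f_0\in\mathcal F$ and $\bar f$ is $f$ clipped to $[-1,1]$, then

$$h^2(f,f_0)\ge\|\bar f-f_0\|_2^2/11.\tag{1}$$

**Deep neural network.** The network $f_\theta$ has $L$ hidden layers of width $N$ and an affine output. Its weight matrices $W_1,\dots,W_{L+1}$ and biases form the vector $\theta\in\mathbb R^T$. The activation is the ReLU $z_+=\max(z,0)$ unless stated otherwise. We write $\|\theta\|_0$ for the number of nonzero parameters, and $s(\theta)$ for the number of nonzero entries of $W_2,\dots,W_{L+1}$. A nonconstant network has $s(\theta)\ge L$.

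**Variational inference.** For a prior $\Pi$, the negative ELBO is, up to an additive term free of $q$,

$$\Omega(q)=\mathrm{KL}(q\|\Pi)+\int\mathcal D_n\,dq,\qquad \mathcal D_n(\theta)=\frac12\sum_{i=1}^n\big\{(Y_i-f_\theta(X_i))^2-\xi_i^2\big\}.$$

We have $\mathbb Ee^{-\mathcal D_n(\theta)}=1$ and $\mathbb E\mathcal D_n(\theta)=n\|f_\theta-f_0\|_2^2/2$. For bounded $F$, the Donsker–Varadhan inequality gives

$$\int F\,dq\le\Omega(q)+\log\int e^{F-\mathcal D_n}\,d\Pi.\tag{2}$$

The worst-case risk of a data-dependent distribution $\hat q$ is

$$R(\hat q)=\sup_{f_0\in\mathcal F}\mathbb E\int h^2(f_\theta,f_0)\,\hat q(d\theta).$$

## 3 Spike-and-slab priors with one or two inclusion probabilities

Under our priors the coordinates are independent, with

$$\theta_i\sim(1-\lambda_i)\delta_0+\lambda_i\mathcal N(0,\sigma_0^2).$$

The mean-field family $\mathcal Q$ consists of products of laws $(1-\phi_i)\delta_0+\phi_i\mathcal N(\mu_i,\sigma_i^2)$ with $0\le\phi_i\le1$. A *variational posterior* is any measurable choice $\hat q\in\mathcal Q$ with $\Omega(\hat q)\le\inf_{\mathcal Q}\Omega+1$.

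When $\lambda_i\equiv\lambda$, we call $\zeta=(L,N,\lambda,\sigma_0)$ a *configuration*. BSC fix a constant $\delta>0$ and prescribe

$$\Lambda:=\log(1/\lambda)=\log T+\delta\{(L+1)\log N+\log(p\sqrt n)\}.\tag{3}$$

For comparison we use the *two-level prior*

$$\lambda_i=p^{-2}n^{-(L+4)}\ \text{ on }W_1,\qquad \lambda_i=n^{-(L+4)}\ \text{ elsewhere}.\tag{4}$$

The lower bound needs much less than optimality of $\hat q$. Let $q^0_\zeta$ be the prior conditioned on the output weights and output bias being zero. It belongs to $\mathcal Q$ and represents the zero function, so

$$\Omega_\zeta(q^0_\zeta)=\mathcal D_n(0)+\kappa_\zeta,\qquad \kappa_\zeta=(N+1)\log\frac1{1-\lambda}.$$

Call a distribution $q$ *acceptable* for $\zeta$ if $\Omega_\zeta(q)\le\Omega_\zeta(q^0_\zeta)+1$. Variational posteriors are acceptable. So is the exact posterior, which minimizes $\Omega_\zeta$ over all distributions.

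## 4 Theoretical results

All statements are for sufficiently large $n$. Constants depend only on $\alpha$ and $d$, and under Condition 4.3 also on $\sigma_0$ and $\delta$. Condition 4.1 is assumed throughout.

**Condition 4.1.** $n^4\le p\le e^n$.

**Condition 4.2.** $L\le p$, $\ N\le p^{1/4}$, $\ e^{-p}\le\lambda\le1-1/p$, and $e^{-p}\le\sigma_0\le e^p$.

**Condition 4.3.** $\sigma_0$ is a constant, $L\le n$, and $n/\log n\le N\le n$.

Condition 4.2 is the range of tuning covered by the lower bound. Condition 4.3 includes the width and slab that BSC use for Hölder functions. Under it, (3) gives $\Lambda\asymp\log p+L\log n$.

We begin with two lemmas, one for sparse priors and one for dense priors. Split $[-1,1]^d$ into $J=M^d$ equal cubes. For $\omega\in\{\pm1\}^J$, let $\omega(x)$ be the sign of the cube containing $(x_1,\dots,x_d)$. With $\operatorname{sgn}0=-1$, put

$$\operatorname{err}_\omega(f)=\mathbb P_X\{\operatorname{sgn}f(X)\ne\omega(X)\}.$$

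**Lemma 4.1.** *Let $s\ge0$ be an integer, let $1\le\bar L\le\infty$, and put $V(s,\bar L)=1+s\min\{s,\bar L\log(s+2)\}$. There is a constant $C_1$ with the following property. If $J\ge C_1V(s,\bar L)$, then some $\omega$ satisfies $\operatorname{err}_\omega(f)\ge3/8$ for every constant $f$ and every network $f=f_\theta$ of depth at most $\bar L$ with $s(\theta)\le s$.*

**Lemma 4.2.** *Suppose Condition 4.2 holds and $\lambda>p^{-2/3}$. If $\operatorname{err}_\omega(f)\ge3/8$ for every constant $f$, then*

$$\Pi\{\operatorname{err}_\omega(f_\theta)<1/4\}\le e^{-c\lambda p}.$$

Together the lemmas produce one target that is difficult for all configurations at once.

**Theorem 4.1.** *Let a configuration $\hat\zeta$ satisfying Condition 4.2 be chosen from the data by any measurable, possibly randomized, rule. Let $\hat q$ be acceptable for $\hat\zeta$.*

*(a) The risk satisfies*

$$R(\hat q)\ge c\left\{n^{-\frac{2\alpha}{2\alpha+d}}+\Big(\frac{\log p}{n}\Big)^{\frac{4\alpha}{4\alpha+d}}\right\}.$$

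*(b) If the depth $L$ is fixed in advance, then also*

$$R(\hat q)\ge c\min\left\{1,\ \Big(\frac{\log p}{nL\log n}\Big)^{\frac{2\alpha}{2\alpha+d}}+\frac{L\log p}{n}\right\}.$$

**Remark.** The theorem covers empirical Bayes and cross-validation. It also covers every hyperprior on the range in Condition 4.2, since a hierarchical posterior is a data-dependent mixture of exact posteriors.

**Remark.** With the logarithmic-depth networks of Schmidt-Hieber (2020), the bound of BSC has order $(\log p/n)^{2\alpha/(2\alpha+d)}$ up to powers of $\log n$. By (b), only those powers can be improved at that depth.

The next two lemmas give the matching upper bound.

**Lemma 4.3.** *There is a constant $C_2$ with the following property. Let $w,m\ge1$ be integers with $m\ge\log^3w$, and suppose $N\ge C_2w$ and $L\ge C_2m$. For each $f_0\in\mathcal F$ there is a $\theta^*$, with at most $2d$ nonzero entries in $W_1$, such that*

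$$\|\theta^*\|_\infty\le C_2,\qquad\|\theta^*\|_0\le C_2(wm+L),\qquad\|f_{\theta^*}-f_0\|_2^2\le C_2(wm^2)^{-2\alpha/d}.$$

**Lemma 4.4.** *Assume Condition 4.3 and use prior (3) or (4). For every $\theta^*$ with $\|\theta^*\|_\infty\le C_2$, a variational posterior satisfies*

$$\mathbb E\int h^2(f_\theta,f_0)\,d\hat q\le C\|f_{\theta^*}-f_0\|_2^2+\frac Cn\Big\{1+\sum_{i:\theta_i^*\ne0}\log\frac1{\lambda_i}\Big\}.$$

Define

$$\rho_n=\Big(\frac{\log n}n\Big)^{\frac{2\alpha}{2\alpha+d}}+\Big(\frac{\log p}n\Big)^{\frac{4\alpha}{4\alpha+d}},\qquad r_n(L)=\min\left\{1,\ \Big(\frac{\Lambda}{nL\log n}\Big)^{\frac{2\alpha}{2\alpha+d}}+\frac{L\Lambda}n\right\}.$$

**Theorem 4.2.** *Assume Condition 4.3, use prior (3), and let $\hat q$ be a variational posterior. For a sufficiently large constant $C_0$:*

*(a) If $L=\lceil C_0\rho_n^{-d/(4\alpha)}\rceil$, then $R(\hat q)\le C\rho_n$.*

*(b) If $L\ge C_0\log^3n$, then $R(\hat q)\le Cr_n(L)\log n$.*

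The configuration in (a) satisfies Condition 4.2. Combining the two theorems therefore gives the following.

**Corollary 4.1.** *If $\log p\ge n^{d/(4\alpha+2d)}\log n$, then, over all procedures in Theorem 4.1,*

$$\inf_{\hat\zeta,\hat q}R(\hat q)\asymp\Big(\frac{\log p}n\Big)^{\frac{4\alpha}{4\alpha+d}}.$$

**Remark.** A minimax estimator keeps the $d$-dimensional rate until $\log p$ reaches $n^{d/(2\alpha+d)}$. With a common inclusion probability the threshold is, up to logarithms, the square root of that quantity.

## 5 Variable selection

BSC select an input when one of its edges has $\hat\phi_i>1/2$. For $f_0(x)=g(x_S)$, we measure the strength of the weakest relevant input by

$$\Delta(f_0)=\min_{j\in S}\|f_0-\mathbb E(f_0\mid X_{-j})\|_2^2.$$

**Theorem 5.1.** *Assume Condition 4.3 and use prior (3). Let the activation $\sigma$ be any 1-Lipschitz function with $|\sigma(0)|\le1$. There is an $f_0\in\mathcal F$ with $\Delta(f_0)\ge c\,r_n(L)$ for which every variational posterior satisfies*

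$$\mathbb E\sum_{i=1}^T\hat\phi_i\le\frac C{\log p}.$$

*In particular, no variable is selected with probability at least $1-2C/\log p$, and $R(\hat q)\ge c'r_n(L)$.*

**Remark.** For ReLU networks with $L\ge C_0\log^3n$, this signal strength is sharp up to a factor $\log n$. By (1), a network that ignores a relevant input has loss at least $\Delta(f_0)/11$. Theorem 4.2(b) thus shows that such networks have vanishing expected $\hat q$-mass once $\Delta(f_0)\gg r_n(L)\log n$.

## 6 A separate inclusion probability for the input layer

Special treatment of the input layer is familiar in penalized networks (Feng and Simon, 2017; Fan and Gu, 2024). Jantre et al. (2023) use layer-dependent probabilities for node selection. In our setting such a change removes the polynomial loss, with the same slab and variational family.

**Theorem 6.1.** *Assume Condition 4.3 with $L=\lceil\log^4n\rceil$, and use prior (4). A variational posterior satisfies*

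$$R(\hat q)\le C\left\{\Big(\frac{\log n}n\Big)^{\frac{2\alpha}{2\alpha+d}}+\frac{\log p}n\right\}.$$

Neither this prior nor its architecture depends on $\alpha$ or $d$.

## 7 Conclusion and discussion

A common inclusion probability costs a polynomial factor in high dimension, and depth is the only tuning parameter that reduces it. The best exponent of $\log p/n$ is $4\alpha/(4\alpha+d)$. The loss belongs to the prior, since the exact posterior obeys the same lower bound.

Our bounds are worst-case, and the difficult target depends on $n$. A logarithmic gap remains in the classical term and in the rate at a prescribed depth. The lower bound does not treat widths above $p^{1/4}$ or non-Gaussian slabs. The upper bounds concern near-minimizers of $\Omega$ and do not show that a gradient method finds them.

# Supplementary Document

## A Proofs of theoretical results

Write $\ell=\log p$ and $a=2\alpha/d$, so that the two exponents are $a/(1+a)$ and $2a/(1+2a)$.

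Let $z_1,\dots,z_J$ be the centres of the $J=M^d$ cubes. Given a smooth $\psi$ with compact support in $(-1,1)^d$ and $|\psi|\le1$, define

$$g_\omega(x)=\varepsilon\sum_{j=1}^J\omega_j\psi\big(M(x_{1:d}-z_j)\big),\qquad\varepsilon^2=c_0J^{-a}.\tag{5}$$

The bumps have disjoint supports and height proportional to $M^{-\alpha}$. Hence $g_\omega\in\mathcal F$ for all $M$ and $\omega$ if $c_0=c_0(\psi,\alpha,d)\le1$ is small enough.

### A.1 Proof of Lemma 4.1

We use two bounds from Bartlett et al. (2019, Section 1.1). For a ReLU architecture with $P\ge2$ parameters, $U$ units and $L$ layers, the signs of the outputs have VC dimension $O(PL\log P)$ and also $O(PU)$.

Let $\mathcal G$ consist of the constants and all networks on $\mathbb R^d$ of depth at most $\bar L$, of any width, with $s(\theta)\le s$. In such a network, delete the hidden units that have no path of nonzero weights to the output. Then repeatedly absorb units without incoming weights into later biases. At most $s$ hidden units and $(d+2)s+1$ parameters remain.

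The remaining graph is specified by marking the first-layer units and listing at most $s$ edges. So there are at most $e^{C(1+s\log(s+2))}\le e^{C'V}$ graphs, where $V=V(s,\bar L)$. Each has VC dimension at most $CV$. By Sauer's lemma, the number of sign vectors of $\mathcal G$ on $z_1,\dots,z_J$ is at most

$$e^{C'V}\big(eJ/(CV)\big)^{CV}\le e^{J/64},$$

provided $C_1$ is large.

By Hoeffding's inequality, a uniformly random $\omega$ differs from a fixed sign vector in fewer than $3J/8$ places with probability at most $e^{-J/32}$. Hence some $\omega$ differs from every sign vector of $\mathcal G$ in at least $3J/8$ places.

Now let $f$ be as in the lemma. For fixed $y\in[-1/M,1/M]^d$ and $u\in[-1,1]^{p-d}$, the map $z\mapsto f(z+y,u)$ belongs to $\mathcal G$, since only first-layer biases change. Thus $\operatorname{sgn}f(z_j+y,u)\ne\omega_j$ for at least $3J/8$ indices $j$. Averaging over $y$ and $u$ proves the lemma. ∎

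### A.2 Proof of Lemma 4.2

Write the $N\times p$ matrix $W_1$ as $(G_0,G)$, where $G_0$ has $d$ columns. Let $U$ be uniform on $[-1,1]^{p-d}$. We show that, outside a set of $W_1$ of prior probability $e^{-c\lambda p}$,

$$\sup_{x\in[-1,1]^d}\mathrm{TV}(G_0x+GU,\ GU)\le1/8.\tag{6}$$

This suffices. Indeed, $f_\theta(x,u)=F(G_0x+Gu)$ for some function $F$. The function $F(Gu)$ is constant in $x$, so conditioning on $u$ shows that its error is at least $3/8$. Under (6), $\operatorname{err}_\omega(f_\theta)\ge1/4$.

Property (6) is invariant under scaling of $W_1$, so we take $\sigma_0=1$.

*A smooth component of the design.* The uniform density on $[-1,1]$ is the equal mixture of the densities $\cos^2(\pi u/2)$ and $\sin^2(\pi u/2)$. Let $I$ be the random set of coordinates of $U$ drawn from the first component.

The function $\varphi(u)=\cos(\pi u/2)1_{|u|\le1}$ is absolutely continuous, with $\int(\varphi')^2=\pi^2/4$. Hence $\int(\varphi(u-t)-\varphi(u))^2du\le\pi^2t^2/4$. Squared Hellinger distance is subadditive over products. So, given $I$, for every $v\in\mathbb R^I$,

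$$\mathrm{TV}(U_I+v,U_I)\le\tfrac\pi2\|v\|.\tag{7}$$

Let $G_I$ contain the columns indexed by $I$, and consider the event

$$\mathcal E=\Big\{G_IG_I^\top\succeq\frac{\lambda p}{100}\,\mathrm{Id},\quad\|G_0\|_F^2\le\frac{\lambda p}{10^5d}\Big\}.$$

On $\mathcal E$, each $G_0x$ equals $G_Iv$ for some $v$ with $\|v\|^2\le10^{-3}$. By (7), the total variation in (6), conditional on $I$, is then at most $1/16$.

*Probability of $\mathcal E$.* Fix a unit vector $y\in\mathbb R^N$. Given the inclusion indicators of a column $G_j$, the variable $y^\top G_j$ is centred normal. Its variance $\nu$ lies in $[0,1]$, and $\mathbb E\nu=\lambda$. By convexity,

$$\mathbb E e^{-1(j\in I)(y^\top G_j)^2}=\tfrac12+\tfrac12\mathbb E(1+2\nu)^{-1/2}\le1-\tfrac12(1-3^{-1/2})\lambda\le e^{-\lambda/5}.$$

Independence of the columns and Markov's inequality give

$$\mathbb P\{\|G_I^\top y\|^2\le\lambda p/25\}\le e^{-\lambda p/10}.$$

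Apply this on a $1/p$-net of the unit sphere with at most $(3p)^N$ points. If $\|G\|_F\le p$ and no net point fails, every unit $y$ satisfies $\|G_I^\top y\|\ge\sqrt{\lambda p}/5-1\ge\sqrt{\lambda p}/10$.

Each matrix entry $Z$ has $\mathbb Ee^{Z^2/4}\le\sqrt2$. Altogether,

$$\mathbb P(\mathcal E^c)\le(3p)^Ne^{-\lambda p/10}+2^{Np/2}e^{-p^2/4}+2^{Nd/2}e^{-\lambda p/(4\cdot10^5d)}\le e^{-c'\lambda p},$$

because $N\le p^{1/4}$ and $\lambda p>p^{1/3}$. By Markov's inequality, $\mathbb P(\mathcal E^c\mid W_1)\le1/16$ outside a set of prior probability $16e^{-c'\lambda p}$. Averaging over $I$ gives (6). ∎

### A.3 Proof of Lemma 4.3

We describe the network as a program acting on a bounded number of real registers. One *step* applies a one-hidden-layer ReLU map with $O(w)$ units and bounded coefficients. Store each register $z$ as the pair $z_+,(-z)_+$. A step then takes two hidden layers and $O(w)$ nonzero parameters.

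The first layer loads $x_S$ with $2d$ weights. Each surplus layer copies the registers with $O(1)$ weights. It therefore suffices to give a program with $O(m)$ steps. Note that multiplication by $2^k$ takes $k$ steps.

Rescale the domain of $g$ to $[0,1)^d$. Let $K\ge1$ be the least integer with $2^{Kd}\ge wm^2$, and put $Q=(\lceil2\alpha\rceil+1)K$. The hypothesis gives $K^3=O(m)$.

*Expansion.* Let $I_k(x)$ be the dyadic cube of side $2^{-k}$ containing $x$, and let $t_k(x)\in[0,1)^d$ be the rescaled position of $x$ in it. Set $P_{-1}=0$. On each cube of level $k$, subtract $P_{k-1}$ from the degree-$r$ Taylor polynomial of $g$ at the lower corner. Express the difference in $t_k$, round its coefficients to multiples of $2^{-k\alpha}$, and add the result to $P_{k-1}$. This defines $P_k$.

Taylor's theorem and the rounding rule give $\|g-P_k\|_\infty\le C2^{-k\alpha}$, with $C$ independent of $k$. Each polynomial being rounded is thus $O(2^{-k\alpha})$ on its cube. By equivalence of norms, so are its coefficients. The rounded coefficients are therefore bounded integers times $2^{-k\alpha}$.

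Splitting according to the values of these integers, $P_K$ is a sum over $0\le k\le K$ of $O(1)$ terms

$$b\,\chi(I_k(x))\,t_k(x)^\nu,\qquad|b|\le C,\quad|\nu|\le r,$$

where $\chi$ is a $\{0,1\}$-valued table. We compute the terms one at a time and add them in a register.

*Locating the cube.* The update

$$e=\min\{1,(2^Q(t-\tfrac12))_+\},\qquad t\leftarrow2t-e$$

takes $O(K)$ steps. It extracts the next binary digit unless $t\in[\frac12,\frac12+2^{-Q})$. The binary shift preserves Lebesgue measure. So the first $K$ digits of all coordinates, and all $t_k(x)$, are correct outside one set of measure at most $dK2^{-Q}\le d2^{-2K\alpha}$.

At level $k$, let $H$ be the largest power of two not exceeding $\max\{1,(2^{kd}/w)^{1/2}\}$, and put $U=2^{kd}/H$. Using updates $u\leftarrow2u+e$, collect the $kd$ digits into two integers $0\le u<U$ and $0\le v<H$. The pair $(u,v)$ identifies $I_k(x)$. This stage takes $O(K^2)$ steps.

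*Reading the table.* Encode row $j$ of the table as $c_j=\sum_{i=0}^{H-1}2\chi(j,i)3^{-i-1}\in[0,1)$. For integer $u$,

$$\frac{c_u}U=\sum_{j=0}^{U-1}c_j\Big(\frac1U-\Big|\frac uU-\frac jU\Big|\Big)_+.$$

Each summand uses three ReLUs with bounded coefficients. Adding $w$ summands per step and then multiplying by $U$ produces $c_u$ in $O(U/w+K)$ steps.

Starting from $c=c_u$ and $y=0$, repeat $H$ times

$$e=(3c-1)_+-(3c-2)_+,\qquad y\leftarrow y+(e-|v|)_+,\qquad c\leftarrow3c-2e,\qquad v\leftarrow v-1.$$

The successive values of $e$ are $\chi(u,0),\chi(u,1),\dots$. Only the one read while the counter is zero is added to $y$. Thus $y$ ends at $\chi(I_k(x))$.

*The monomial.* Let $\tau(y)=1-|2y-1|$. Yarotsky (2017, proof of Proposition 2) shows that

$$\Big|y^2-y+\sum_{i=1}^Q4^{-i}\tau^{\circ i}(y)\Big|\le4^{-Q-1}\qquad(0\le y\le1).$$

Use $yy'=2(\frac{y+y'}2)^2-\frac12y^2-\frac12y'^2$, and clip to $[0,1]$ after each product. This gives $t_k^\nu$ with error $O(4^{-Q})$ in $O(K)$ steps. Multiplication by $\chi$ is exact, since $\chi y=(y+\chi-1)_+$ on $[0,1]$.

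*Total.* The number of steps is

$$\sum_{k=0}^KO\big(K^2+(2^{kd}/w)^{1/2}\big)=O(K^3+m)=O(m).$$

Clip the final sum to $[-1,1]$. The error is $O(2^{-K\alpha})$ off the exceptional set and at most $2$ on it. Its squared $L_2$ norm is therefore $O(2^{-2K\alpha})=O((wm^2)^{-a})$. ∎

### A.4 Proof of Lemma 4.4

The estimates in this subsection hold for any 1-Lipschitz activation with $|\sigma(0)|\le1$. They are used again in A.6.

Suppose $\theta,\theta'$ are supported on the same $k\ge1$ coordinates and are bounded by $B\ge1$. By induction, the activations in layer $j$ are bounded by $k(3NB)^j$. Changing one parameter by $t$ therefore changes the output by at most $k(3NB)^L|t|$. Hence

$$\|f_\theta-f_{\theta'}\|_\infty\le k^2(3NB)^L\|\theta-\theta'\|_\infty.\tag{8}$$

For both priors there is a constant $\eta\in(0,1/18]$ such that

$$n^{\eta(3L+5)}\sum_i\lambda_i^{1-2\eta}\le1.\tag{9}$$

For (3), the logarithm of the left side is at most $\{C\eta-\delta(1-2\eta)/2\}(\ell+L\log n)$. For (4), there are at most $3n^3$ parameters outside $W_1$, and the left side is at most $4n^{-L-1+\eta(5L+13)}\le4/n$.

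Put $\beta=1-\eta$, and define the finite measure

$$\Pi'(d\theta)=\prod_{i:\theta_i\ne0}\lambda_i^{-\eta}\ \Pi(d\theta),$$

which satisfies $\Pi'\ge\Pi$.

Let $\Theta_n=\{\|\theta\|_0\le n,\ \|\theta\|_\infty\le n\}$. Partition it into *cells*, first by support and then by dividing $[-n,n]$ into $n^{3L+5}$ equal intervals in each active coordinate. A cell $A$ has support size $k_A$ and centre $\theta_A$. By (8), $\|f_\theta-f_{\theta_A}\|_\infty\le1/n$ on $A$.

**Lemma A.1.** *We have $\sum_A\Pi'(A)^\beta\le e$ and $\Pi'(\Theta_n^c)\le e^{-n\log n/2}$.*

*Proof.* The parameters with support $I$ have $\Pi'$-mass at most $\prod_{i\in I}\lambda_i^{1-\eta}$. By Hölder's inequality, their cells contribute at most $\prod_{i\in I}n^{\eta(3L+5)}\lambda_i^{1-2\eta}$ to the sum. Summing over $I$ and using (9) proves the first claim.

By (9), supports of size $k$ have total mass at most $1/k!$. Thus

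$$\Pi'(\Theta_n^c)\le\sum_{k>n}\frac1{k!}+\sum_{k\ge1}\frac{2k}{k!}e^{-n^2/(2\sigma_0^2)},$$

which proves the second claim. ∎

**Lemma A.2.** *Let $Z_i=g(X_i)+\xi_i$ with $|g|\le1$, and let $u$ be a bounded function. Then*

$$\mathbb E\sup_{\|f-u\|_\infty\le1/n}\exp\Big\{\beta\sum_i\big(Z_if(X_i)-\tfrac12f(X_i)^2\big)\Big\}\le C\Big(\mathbb E_Xe^{\beta gu-\beta\eta u^2/4}\Big)^n.$$

*Proof.* Concavity gives $zf-f^2/2\le zu-u^2/2+|z-u|/n$. Conditionally on $X$, a Gaussian change of mean yields

$$\mathbb Ee^{\beta(Zu-u^2/2)+|Z-u|/n}=e^{\beta gu-\beta\eta u^2/2}\,\mathbb Ee^{|\xi+g-\eta u|/n}\le e^{\beta gu-\beta\eta u^2/4+C/n}.$$

The last step uses $|u|/n\le\beta u^2/4+1/(\beta n^2)$. Multiply over the $n$ observations. ∎

*Proof of Lemma 4.4.* Apply (2) with $F=2\eta nh^2(f_\theta,f_0)$, and put $\mathcal Z=\int e^{F-\mathcal D_n}d\Pi$.

On a cell $A$, use Lemma A.2 with $g=0$ and $u=f_{\theta_A}-f_0$. Since $2\beta\eta\le1$, Jensen's inequality gives

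$$\mathbb E_Xe^{-\beta\eta u^2/4}\le e^{-2\beta\eta h^2(f_{\theta_A},f_0)}.$$

On $A$, the loss differs from its value at $\theta_A$ by at most $1/n$. Subadditivity of $x^\beta$ and Lemma A.1 now give

$$\mathbb E\mathcal Z^\beta\le C\sum_A\Pi(A)^\beta+\big(e^n\Pi(\Theta_n^c)\big)^\beta\le C'.$$

Therefore

$$2\eta n\,\mathbb E\int h^2\,d\hat q\le\mathbb E\Omega(\hat q)+C.\tag{10}$$

We may assume $\|\theta^*\|_0\le n$, since otherwise the claim follows from $h^2\le1$. Let $q^*\in\mathcal Q$ have coordinates $\mathcal N(\theta_i^*,v^2)$ on the support of $\theta^*$ and zero elsewhere, with $v=n^{-3L-4}$.

Let $Z$ be the largest absolute value of the underlying standard normal variables. Then (8) with $B=n(1+vZ)$ gives $\|f_\theta-f_{\theta^*}\|_\infty\le n^{-2}Ze^Z$. Since $\mathbb EZ^2e^{2Z}\le Cn$,

$$\mathbb E\int\mathcal D_n\,dq^*\le n\|f_{\theta^*}-f_0\|_2^2+1.$$

Both priors satisfy $\log(1/\lambda_i)\ge cL\log n$ and $\sum_i\lambda_i\le1$. Hence

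$$\mathrm{KL}(q^*\|\Pi)\le2+\sum_{i:\theta_i^*\ne0}\Big\{\log\frac1{\lambda_i}+\log\frac1v+C\Big\}\le2+C\sum_{i:\theta_i^*\ne0}\log\frac1{\lambda_i}.$$

Substituting $\Omega(\hat q)\le\Omega(q^*)+1$ in (10) finishes the proof. ∎

### A.5 Main theorems

**Proof of Theorem 4.1.** The minimax squared $L_2$ risk over $\mathcal F$ is at least $cn^{-a/(1+a)}$ (Yang and Tokdar, 2015, equation (3.1)). Apply this to the estimator $\int\bar f_\theta\,d\hat q$. Jensen's inequality and (1) give the first term in (a). The other terms take four steps.

*Step 1: reduction to finitely many configurations.* Round $\log\{\lambda/(1-\lambda)\}$ and $\log\sigma_0$ upwards to grids of mesh $p^{-2}$, anchored at the upper endpoints in Condition 4.2. Including the choices of $L$ and $N$, there are at most $p^8$ rounded configurations.

If $\zeta$ rounds to $\zeta'$, each prior marginal under $\zeta$ is at most $e^{p^{-2}}$ times the marginal under $\zeta'$. Since $T\le p^2$, we get $\Pi_\zeta\le e\,\Pi_{\zeta'}$. Also $\kappa_\zeta\le\kappa_{\zeta'}$. We may therefore assume that $\hat\zeta$ lies on the grid and

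$$\Omega_{\hat\zeta}(\hat q)\le\mathcal D_n(0)+\kappa_{\hat\zeta}+2.\tag{11}$$

*Step 2: a set with small mass under every prior.* Take $\bar L=\infty$ in (a) and $\bar L=L$ in (b). Suppose $u\in(0,1]$ and $s\ge0$ satisfy

$$\max(s,L)\ge400(1+nu/\ell)\tag{12}$$

for every eligible depth $L$. Let $J$ be the smallest $d$th power of an integer with $J\ge\max\{u^{-1/a},C_1V(s,\bar L)\}$, and take $\omega$ from Lemma 4.1.

In (5), choose $\psi$ equal to one on at least $15/16$ of the cube. Set $f_0=g_\omega$, and note that $\varepsilon^2\le u$. Let

$$\mathcal B=\{\theta:\operatorname{err}_\omega(f_\theta)<1/4\}.$$

Outside $\mathcal B$, we have $|f_\theta-f_0|\ge\varepsilon$ on a set of probability at least $3/16$. So

$$h^2(f_\theta,f_0)\ge\varepsilon^2/48\qquad(\theta\notin\mathcal B).\tag{13}$$

Put $t=40(nu+\ell)$. We claim that every eligible configuration satisfies

$$\Pi_\zeta(\mathcal B)\le e^{-4\kappa_\zeta-t}.\tag{14}$$

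First let $\lambda\le p^{-2/3}$. By Lemma 4.1, a network in $\mathcal B$ is nonconstant and has $s(\theta)>s$. Hence $s(\theta)\ge k:=\max(s,L)$, and

$$\Pi_\zeta(\mathcal B)\le\binom{LN^2}k\lambda^k\le(eN^2\lambda)^k\le p^{-k/7}.$$

Here $\kappa_\zeta\le1$, so (12) gives (14).

Now let $\lambda>p^{-2/3}$. Lemma 4.2 gives $\Pi_\zeta(\mathcal B)\le e^{-cp^{1/3}}$, whereas

$$4\kappa_\zeta+t\le4(N+1)\ell+80n=O(p^{1/4}\log p).$$

So (14) holds in this case too.

*Step 3: transfer to $\hat q$.* Define

$$\mathcal Z_\zeta=\int\exp\{(4\kappa_\zeta+t)1_{\mathcal B}-\mathcal D_n\}\,d\Pi_\zeta.$$

By (14), $\mathbb E\mathcal Z_\zeta\le2$. Whichever configuration is selected, (2) and (11) give

$$\hat q(\mathcal B)\le\frac14+\frac{\mathcal D_n(0)_++2+\log(1+\sum_\zeta\mathcal Z_\zeta)}t,$$

where the sum runs over the eligible grid configurations.

Since $x_+\le x+e^{-x}$, we have $\mathbb E\mathcal D_n(0)_+\le nu/2+1$. By Jensen's inequality, the expected numerator is at most $nu/2+3+\log(1+2p^8)\le t/4$. Thus $\mathbb E\hat q(\mathcal B)\le1/2$, and (13) gives $R(\hat q)\ge\varepsilon^2/96$. In particular,

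$$R(\hat q)\gtrsim u\quad\text{whenever (12) holds and }V(s,\bar L)\lesssim u^{-1/a}.\tag{15}$$

*Step 4: choice of $u$.* If $u\ge\ell/n$, then $s=\lceil400(1+nu/\ell)\rceil\asymp nu/\ell$ satisfies (12). We use this $s$ in the first two cases.

- Take $u=(\ell/n)^{2a/(1+2a)}$. Then $V(s,\infty)=1+s^2\asymp u^{-1/a}$, and (15) proves (a).
- Take $u=\{\ell/(nL\log n)\}^{a/(1+a)}$. If $u\ge\ell/n$, then $V(s,L)\lesssim sL\log n\asymp u^{-1/a}$, and (15) applies. If $u<\ell/n$, part (a) already gives $R(\hat q)\gtrsim u$.
- Take $u=\min\{1,L\ell/(800n)\}$. If $L\ge800$, then (12) holds with $s=0$, and $V(0,L)=1$. If $L<800$, part (a) again suffices.

The last two cases prove (b). ∎

**Proof of Theorem 4.2.** Use Lemmas 4.3 and 4.4 with $m=\lfloor L/C_2\rfloor$. Whenever $\log^3w\le m$ and $C_2w\le N$, they give

$$R(\hat q)\lesssim(wL^2)^{-a}+wL\Lambda/n.$$

For (a), take $w=1$. The bound is of order $L^{-2a}+L\ell/n+L^2\log n/n$. Each term is $O(\rho_n)$, because

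$$L\asymp\rho_n^{-1/(2a)},\qquad\ell/n\le\rho_n^{1+1/(2a)},\qquad\log n/n\le\rho_n^{1+1/a}.$$

For (b), take $w=\lceil L^{-2}(nL/\Lambda)^{1/(1+a)}\rceil$. This is $O(n^{1/(1+a)})$, so both restrictions on $w$ hold. The bound is of order $\{\Lambda/(nL)\}^{a/(1+a)}+L\Lambda/n$. Together with $R(\hat q)\le1$, this proves the claim. ∎

**Proof of Theorem 6.1.** The network of Lemma 4.3 has at most $2d$ input weights, and under (4) only these pay for $\log p$. With $m=\lfloor L/C_2\rfloor$, Lemma 4.4 gives

$$R(\hat q)\lesssim(wL^2)^{-a}+\frac{wL^2\log n}n+\frac\ell n.$$

Choose $w$ with $wL^2\asymp(n/\log n)^{1/(1+a)}$. The restrictions of Lemma 4.3 hold for large $n$, and the claim follows. ∎

### A.6 Proof of Theorem 5.1

We use $\eta$, $\beta$, $\Pi'$ and the cells of A.4. In (5), take a nonzero $\psi$ that is odd in every coordinate. Let $J$ be the smallest $d$th power of an integer with $J\ge C_*r_n(L)^{-1/a}$, where the constant $C_*$ is chosen below.

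Integrating $g_\omega$ over any relevant coordinate gives zero. Hence $\Delta(g_\omega)=\|g_\omega\|_2^2\asymp\varepsilon^2\asymp r_n(L)$ for every $\omega$.

*Step 1: a target weakly correlated with all cell centres.* Put $b=\beta\eta/4$. For a cell $A$, let $u_A=f_{\theta_A}$ and $v_A=u_Ae^{-bu_A^2}$.

For uniformly random $\omega$, the inner product $\langle g_\omega,v_A\rangle$ is a Rademacher sum. By Cauchy–Schwarz on each cube, its squared coefficients sum to at most $\varepsilon^2\|v_A\|_2^2/J$. Hoeffding's inequality gives

$$\mathbb P_\omega\Big\{\langle g_\omega,v_A\rangle^2>26\,\varepsilon^2\|v_A\|_2^2\,\frac{k_AL\log n}J\Big\}\le2n^{-13Lk_A}.$$

This event is unchanged when the irrelevant inputs are permuted. A centre uses at most $n$ such inputs, so we need only consider centres using the first $d+n$ inputs. There are then at most $n^4$ positions for a nonzero parameter, and at most $n^{(3L+9)k}\le n^{12Lk}$ centres with $k_A=k$. Since $\sum_{k\ge1}2n^{-Lk}<1$, some $\omega$ avoids all these events. Fix this $\omega$ and set $f_0=g_\omega$.

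If $k_A\le L$, then $v_A$ is constant and $\langle f_0,v_A\rangle=0$. Otherwise Cauchy–Schwarz gives $\langle f_0,v_A\rangle^2\le\varepsilon^2\|v_A\|_2^2k_A/L$. So every cell satisfies

$$n\langle f_0,v_A\rangle^2\le k_A\|v_A\|_2^2\;n\varepsilon^2\min\Big\{\frac1L,\frac{26L\log n}J\Big\}\le CC_*^{-a}k_A\Lambda\|v_A\|_2^2.\tag{16}$$

For the last inequality, use the first entry of the minimum if $r_n(L)\le2L\Lambda/n$. Otherwise $r_n(L)^{1+1/a}\le C\Lambda/(nL\log n)$, and the second entry applies.

*Step 2: the likelihood gain of a cell.* For $|g|\le\varepsilon\le1$ and real $u$, put $v=ue^{-bu^2}$. Expanding the exponential gives

$$e^{\beta gu-bu^2}\le e^{-bu^2}+\beta gv+\varepsilon^2u^2e^{|u|-bu^2}.$$

Both $v^2$ and $u^2e^{|u|-bu^2}$ are at most $C(1-e^{-bu^2})$. If $C_*$ is large, then $\varepsilon$ is small, and the right side is at most $1+\beta gv-cv^2$ with $c$ independent of $C_*$.

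Integrate over $X$ and apply (16). For $C_*$ large enough,

$$\Big(\mathbb E_Xe^{\beta f_0u_A-bu_A^2}\Big)^n\le\exp\{n|\langle f_0,v_A\rangle|-cn\|v_A\|_2^2\}\le e^{C'C_*^{-a}k_A\Lambda}\le e^{\beta\eta k_A\Lambda/2}.\tag{17}$$

The middle inequality follows by maximizing over the value of $\|v_A\|_2$.

*Step 3: the inclusion probabilities vanish.* Define

$$\mathcal M(\theta)=\mathcal D_n(0)-\mathcal D_n(\theta)=\sum_i\big\{Y_if_\theta(X_i)-\tfrac12f_\theta(X_i)^2\big\}$$

and

$$\mathcal Z=\int e^{\mathcal M+\eta\Lambda\|\theta\|_0/2}\,d\Pi=\int e^{\mathcal M-\eta\Lambda\|\theta\|_0/2}\,d\Pi'.$$

On each cell, use Lemma A.2 with $g=f_0$, followed by (17). On $\Theta_n^c$, use $\mathcal M\le\sum_iY_i^2/2$. Since $\beta<1$ and $|f_0|\le1$, we have $\mathbb Ee^{\beta\sum_iY_i^2/2}\le e^{Cn}$. Lemma A.1 then gives

$$\mathbb E\mathcal Z^\beta\le C\sum_A\Pi'(A)^\beta+e^{Cn}\Pi'(\Theta_n^c)^\beta\le C'.$$

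The point mass at $\theta=0$ belongs to $\mathcal Q$, and its divergence from $\Pi$ is at most $2$. Hence $\Omega(\hat q)\le\mathcal D_n(0)+3$. Applying (2) with $F=\eta\Lambda\|\theta\|_0/2$ yields

$$\frac{\eta\Lambda}2\,\mathbb E\sum_i\hat\phi_i\le3+\mathbb E\log\mathcal Z\le C.$$

Since $\Lambda\ge\log p$, the main claim follows, and Markov's inequality gives the statement about selection. Finally, $\hat q\{\theta=0\}\ge1-\sum_i\hat\phi_i$, so (1) gives $R(\hat q)\gtrsim\|f_0\|_2^2\asymp r_n(L)$. ∎
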